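\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\QEDB}{\hfill\ensuremath{\square}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bc}{{\bf c}}
\newcommand{\be}{{\bf e}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bn}{{\bf n}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}

\title{\bf Limits of Online Gradient Feedback Under the Polyak-\L ojasiewicz Condition: The Roles of Dimension and Confidence}
\author{Claude}
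\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how well a time-varying cost can be tracked from one inexact gradient per round, taken at the point being played. The costs are $L$-smooth, satisfy the Polyak-\L ojasiewicz (PL) inequality with constant $\mu$, and vary by at most $\psi$ per round. The gradient errors may be biased and have norm at most $K$, and $\kappa=L/\mu$ exceeds an absolute constant. The analysis of Kim, Madden, and Dall'Anese shows that online gradient descent, started at a minimizer, has instantaneous regret at most $K^2/(2\mu)+\kappa\psi$. We prove that, in every dimension $n\ge2$, no algorithm has an almost sure bound below $K^2/(2\mu)+c\kappa\psi$, for an absolute constant $c>0$. In the plane, with exact gradients and costs fixed in advance, regret $o(\kappa\psi)$ is achievable with per-round failure probability $\delta\le1/8$ if and only if $\log(1/\delta)=o(\kappa)$. On the line, we find the minimax regret at the worst round up to constants. There the factor $\kappa$ becomes $\sqrt\kappa$ for almost sure bounds, $\kappa^{1/3}$ in expectation, and $\min\{\sqrt\kappa,\log\kappa/(\delta\log(1/\delta))\}$ for failure probability $\delta\le1/8$.
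\end{abstract}

\section{Introduction}

This paper concerns the limits of online methods for the problem
\begin{equation}
\min_{\bx\in\bbR^n} f_t(\bx),\qquad t=0,1,2,\dots,
\end{equation}
where each $f_t$ is $L$-smooth and satisfies the \emph{Polyak-\L ojasiewicz (PL) inequality} with constant $\mu$~\cite{karimi}. At time $t$, an algorithm plays $\bx_t$, incurs the instantaneous regret $r_t:=f_t(\bx_t)-f_t^*$, and observes only $\bv_t:=\nabla f_t(\bx_t)+\be_t$. As in feedback-based optimization, a gradient can be measured only by playing the corresponding point.

Kim, Madden, and Dall'Anese~\cite{kim} analyzed the online gradient descent (OGD) $\bx_{t+1}=\bx_t-\bv_t/L$. Their bounds in expectation and in high probability rest on the recursion
\[
r_t\le(1-\mu/L)\,r_{t-1}+\|\be_{t-1}\|^2/(2L)+\psi,
\]
where $\psi$ bounds the variability of the cost. When $r_0=0$ and $\|\be_t\|\le K$, it gives
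\begin{equation}
\label{eq:ogd}
r_t\le\frac{K^2}{2\mu}+\kappa\psi\quad\text{for all }t,\qquad\kappa:=\frac L\mu .
\end{equation}
We ask how far \eqref{eq:ogd} can be improved by \emph{any} algorithm, possibly randomized, when the number of decision variables is fixed. Two cases emerge:

\noindent\emph{c1)} $n\ge2$, where one coordinate can maintain the PL inequality while another conceals the minimizer; and,

\noindent\emph{c2)} $n=1$, where the minimizer is easy to locate, but stepping past it is costly.

\medskip
\emph{Prior works}. Upper bounds for time-varying PL costs appear in~\cite{kim,pun}. Lower bounds for convex or strongly convex time-varying costs were obtained in~\cite{besbes,madden,sahu}, under several measures of variability. For static PL costs, Yue, Fang, and Lin~\cite{yue} proved that deterministic methods need $\Omega(\kappa\log(1/\varepsilon))$ gradients to reach relative accuracy $\varepsilon$, and Ou and Wang~\cite{ou} covered randomized methods and noise. Both constructions need a dimension that grows with $\kappa$. The fixed-dimensional lower bound in~\cite{ou} has no dependence on $\kappa$. The same work halves the optimality gap with $\tilde{\mathcal O}(\kappa^{2/3})$ exact gradients in the plane, and with polylogarithmically many on the line. Its queries incur no regret.

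A related line of work concerns stationary points in low dimension~\cite{chewi,hollender,zhou,fixeddim}. Chewi, Bubeck, and Salim~\cite{chewi} showed that gradient descent is optimal among deterministic gradient-only methods already on the line, and that randomization helps there. It also helps in the plane~\cite{zhou}. The idea of hiding a trend behind oscillations is present in~\cite{chewi}, but on the line the PL inequality forbids such oscillations.

\medskip
\emph{Contributions}. We assume that $\kappa$ is larger than an absolute constant, that $r_0=0$, that the errors are bounded, and that the costs are fixed before the algorithm runs. Failure probabilities are per round and satisfy $\delta\le1/8$.

\emph{(i)} For every $n\ge2$, we show that \eqref{eq:ogd} is optimal as an almost sure bound, even asymptotically. The lower bound has the same noise term, and its variability term is smaller only by an absolute factor. For $\delta\ge e^{-\kappa}$, we prove a lower bound of order $\psi\sqrt{\kappa\log(1/\delta)}$.

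\emph{(ii)} For $n=2$, we give a randomized method whose variability term is of order $\psi(\kappa^{5/6}+\kappa^{2/3}\log^{1/3}(1/\delta))$. Together with \emph{(i)}, this identifies the confidence levels at which the term $\kappa\psi$ has the optimal order in the plane. The two bounds do not match when $\log(1/\delta)=o(\kappa)$.

\emph{(iii)} For $n=1$, we give matching upper and lower bounds on the regret at the worst round, both in expectation and for every $\delta\in[0,1/8]$.

To our knowledge, these are the first lower bounds for tracking PL costs in a fixed dimension that match the dependence of \eqref{eq:ogd} on $\kappa$.

Section~\ref{sec:prelim} sets up the model. Sections~\ref{sec:plane} and~\ref{sec:line} treat the cases \emph{c1)} and \emph{c2)}, Section~\ref{sec:compare} compares the rates, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

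We first specify the problem class and collect some tools.\footnote{\emph{Notation}. Boldface letters are vectors, $\|\cdot\|$ is the Euclidean norm, $(x)_+:=\max\{x,0\}$, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line; constants with subscripts are fixed. We write $A\asymp B$ if $cB\le A\le CB$.}

\subsection{Modeling and Definitions}

Fix $L,\mu,\psi>0$ and $K\ge0$. Throughout, $\kappa=L/\mu\ge\kappa_0$, where $\kappa_0$ is a sufficiently large absolute constant. An \emph{algorithm} knows these parameters, plays $\bx_0=\mathbf 0$, and chooses $\bx_t$ as a measurable function of $\bv_0,\dots,\bv_{t-1}$ and of a random seed. It does not observe function values. An \emph{instance} consists of costs and errors that satisfy the following assumptions.

\begin{assumption}
\label{as:f}
Each $f_t:\bbR^n\to\bbR$ has an $L$-Lipschitz gradient, attains its minimum $f_t^*$ on a set $\cX_t^*$, and satisfies $2\mu(f_t(\bx)-f_t^*)\le\|\nabla f_t(\bx)\|^2$ for all $\bx$. The sequence $\{f_t\}$ is deterministic, and $\mathbf 0\in\cX_0^*$.
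\end{assumption}

\begin{assumption}
\label{as:drift}
For all $t\ge1$, $\ \sup_\bx|f_t(\bx)-f_{t-1}(\bx)|+|f_t^*-f_{t-1}^*|\le\psi$.
\end{assumption}

\begin{assumption}
\label{as:noise}
For all $t$, $\|\be_t\|\le K$. The error $\be_t$ may depend on $\bx_0,\dots,\bx_t$ and on randomness independent of the seed. Its mean need not be zero.
\end{assumption}

Assumption~\ref{as:drift} uses the variability measure of~\cite{kim}. It implies that the gap $G_t:=f_t-f_t^*$ satisfies $|G_t-G_{t-1}|\le\psi$ everywhere.

\begin{definition}[Minimax regret]
For $\delta\in[0,1/8]$, let $\cR_n(\delta)$ be the infimum of all $\rho$ such that some algorithm has $\bbP[r_t>\rho]\le\delta$ for every instance and every $t$. Let $\bar\cR_n$ be the infimum of all $\rho$ such that some algorithm has $\bbE[r_t]\le\rho$ for every instance and every $t$. We write $\Lambda:=\log(1/\delta)$.
\end{definition}

We also fix a nondecreasing $C^2$ function $\omega:\bbR\to[0,1]$ with $\omega=0$ on $(-\infty,1]$ and $\omega=1$ on $[2,\infty)$.

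\subsection{Auxiliary results}

The first two lemmas are standard; see~\cite{karimi} and~\cite[Sec.~2.4]{tsybakov}.

\begin{lemma}[PL geometry]
\label{lem:pl}
Let $G$ be the gap of a cost as in Assumption~\ref{as:f}.
\begin{enumerate}
\item[(a)] $G(\by)\le2G(\bx)+L\|\by-\bx\|^2$. If $G(\bx)=0$, then $G(\by)\le\frac L2\|\by-\bx\|^2$.
\item[(b)] The gradient flow from $\bx$ converges to a minimizer. Every point $\by$ in the closure of its trajectory satisfies $\sqrt{G(\by)}\le\sqrt{G(\bx)}-\sqrt{\mu/2}\,\|\by-\bx\|$.
\item[(c)] If $n=1$, the minimizers form an interval, with $G'<0$ to its left and $G'>0$ to its right.
\end{enumerate}
\end{lemma}

\emph{Proof.} Part (a) follows from the descent lemma and $\|\nabla G\|^2\le2LG$. Along the flow, $G$ decays exponentially and $\sqrt G$ decreases at the rate $\|\nabla G\|^2/(2\sqrt G)\ge\sqrt{\mu/2}\,\|\nabla G\|$, which gives (b). Part (c) holds because every stationary point is a global minimizer. \QEDB

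\begin{lemma}[Le Cam's two-point method]
\label{lem:lecam}
Define the affinity of two probability laws by $\mathrm{Aff}(\bbP_+,\bbP_-):=\int\sqrt{d\bbP_+\,d\bbP_-}$.
\begin{enumerate}
\item[(a)] Applying the same measurable map to both laws does not decrease the affinity.
\item[(b)] If the conditional laws of the $t$-th observation, given any common past, have affinity at least $\alpha_t$, then the joint laws have affinity at least $\prod_t\alpha_t$.
\item[(c)] $\bbP_+[E]+\bbP_-[E^c]\ge\frac12\mathrm{Aff}(\bbP_+,\bbP_-)^2$ for every event $E$.
\end{enumerate}
\end{lemma}

We will need to move a minimizer while changing the cost by a uniformly small amount. Given $B>0$, let $S$ be the odd function with $S'(x)=\min\{1,(2-|x|/B)_+\}$, so that $|S|\le3B/2$. For $|\beta|\le B$, set
\begin{equation}
\label{eq:u}
u_\beta(x):=\frac\mu2(x^2+\beta^2)-\mu\beta S(x)+\frac\mu2(|x|-B)_+^2 .
\end{equation}
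Then $u_\beta(x)=\frac\mu2(x-\beta)^2$ on $[-B,B]$, and $\mu\le u_\beta''\le3\mu$ almost everywhere. Consequently,
\begin{equation}
\label{eq:uprop}
u_\beta(x)\ge\frac\mu2(x-\beta)^2,\quad (u_\beta')^2\ge2\mu u_\beta,\quad u_\beta'=u_0'-\mu\beta S',\quad |u_\beta-u_{\tilde\beta}|\le3\mu B|\beta-\tilde\beta| .
\end{equation}
Our hard instances use one or two coordinates. They extend to larger $n$ by adding $\frac\mu2x_i^2$ for each further coordinate, which reveals no information and does not lower the regret.

\begin{lemma}[Noise floor]
\label{lem:floor}
For all $n\ge1$ and $\delta\in[0,1/8]$, both $\cR_n(\delta)$ and $\bar\cR_n$ are at least $K^2/(2\mu)$.
\end{lemma}

\emph{Proof.} Let $K>0$, $B=K/\mu$, and $\sigma\in\{\pm1\}$. Take $f_t=u_{\sigma\beta_t}$, where $\beta_t$ increases from $0$ to $B$ in steps of at most $\psi/(3\mu B)$, and take $e_t=\sigma\mu\beta_tS'(x_t)$. The feedback is $u_0'(x_t)$ for both signs. Once $\beta_t=B$, the two possible regrets average to at least $\mu B^2/2$ for every seed. Hence one sign has expected regret at least $\mu B^2/2$, and one sign has regret at least $\mu B^2/2$ with probability at least $1/2$. \QEDB

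\section{Online Gradient Feedback in Two or More Dimensions}
\label{sec:plane}

\subsection{Bounds in expectation and in high probability}

\begin{theorem}[Lower bounds for $n\ge2$]
\label{thm:lower}
Let Assumptions~\ref{as:f}--\ref{as:noise} hold, with $\kappa\ge\kappa_0$ and $n\ge2$.
\begin{enumerate}
\item If $0\le\delta\le e^{-\kappa}$, then
\[
\frac{K^2}{2\mu}+c\kappa\psi\ \le\ \cR_n(\delta)\ \le\ \frac{K^2}{2\mu}+\kappa\psi .
\]
\item If $e^{-\kappa}\le\delta\le1/8$, then $\cR_n(\delta)\ge c\psi\sqrt{\kappa\Lambda}$. Moreover, $\bar\cR_n\ge c\psi\sqrt\kappa$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Asymptotic regret]
\label{cor:asymp}
In the setting of Theorem~\ref{thm:lower}, every algorithm has an instance on which
\[
\limsup_{t\to\infty}r_t\ge\frac{K^2}{2\mu}+c\kappa\psi
\]
with positive probability. If the algorithm is deterministic, this holds surely.
\end{corollary}

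\begin{theorem}[Randomization in the plane]
\label{thm:upper}
Let Assumptions~\ref{as:f}--\ref{as:noise} hold, with $\kappa\ge\kappa_0$. For $0<\delta\le1/8$,
\[
\cR_2(\delta)\le C\Big(\frac{K^2}\mu+\big(\kappa^{5/6}+\kappa^{2/3}\Lambda^{1/3}\big)\psi\Big),\qquad
\bar\cR_2\le C\Big(\frac{K^2}\mu+\kappa^{5/6}\psi\Big).
\]
\end{theorem}

\subsection{Remarks on the results and the error model}

\begin{remark}[Confidence threshold]
For $K=0$ and $0<\delta\le1/8$, the two theorems give
\[
c\min\{1,(\Lambda/\kappa)^{1/2}\}\le\frac{\cR_2(\delta)}{\kappa\psi}\le C\big(\kappa^{-1/6}+(\Lambda/\kappa)^{1/3}\big).
\]
Thus, as $\kappa\to\infty$, one has $\cR_2(\delta)=o(\kappa\psi)$ if and only if $\log(1/\delta)=o(\kappa)$.
\end{remark}

\begin{remark}[Relation to the model of~\cite{kim}]
An error norm bounded by $K$ is sub-Weibull with parameters $(\theta,K)$ for every $\theta>0$, and~\cite{kim} allows biased errors. The minimizers of our hard instances stay in a bounded set, so the instances can be restricted to a sufficiently large ball, as in~\cite{kim}. Our lower bounds therefore apply to that model. They also apply to its proximal-PL version, which includes the zero regularizer. Our upper bounds are proved only for bounded errors and for costs defined on all of $\bbR^n$.
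\end{remark}

\subsection{Proofs}

The hard cost is a valley parallel to the $x$-axis. Its floor descends toward a minimizer that slowly moves left or right. The valley is displaced sideways at random in every round, so the algorithm seldom lands on the floor. Away from the floor, the transverse slope maintains the PL inequality, and this leaves room for random ripples that mask the slope in $x$. We use ripples at every dyadic distance from the floor. The outcome is the next lemma.

\begin{lemma}
\label{lem:main}
Let $n=2$, and let $J\ge0$ be an integer with $4^J\le4\sqrt\kappa$. Suppose that $K=0$ or $J=0$. For every algorithm, there exist a time $\tau$ and an instance, with $\be_t$ a deterministic function of $(t,\bx_t)$, such that
\[
\bbP\Big[r_\tau\ge\frac{K^2}{2\mu}+c\,4^{-J}\kappa\psi\Big]\ge\frac14\exp\Big(-\frac{\kappa}{4\cdot16^J}\Big).
\]
\end{lemma}

\emph{Proof. Step 1: parameters.} Let $\gamma_0,c_0\in(0,1/4]$ be small absolute constants, fixed in Steps 3 and 5. The constant $\kappa_0$ is chosen after them. Set
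\[
\ell:=\frac L4,\qquad s_j:=2^{j-J}\sqrt{\frac{\psi}{32\ell}}\quad(0\le j\le J),\qquad g:=\ell s_0,\qquad Y:=4^{J+1}s_0 .
\]
Then $\ell s_J^2=\psi/32$, $gY=4\ell s_J^2$, and $g^2=4^{-J}L\psi/128$. Set also
\[
\gamma:=\frac{\gamma_0\,g}{\max\{g,K\}},\qquad d:=c_0\gamma g,\qquad B:=\frac{K+d}\mu,\qquad\Delta:=Bd .
\]
Considering the cases $K\le g$ and $K>g$ separately gives
\begin{equation}
\label{eq:par}
\mu B\ge c_0\gamma_0g,\qquad\gamma\mu B\le2\gamma_0g,\qquad(c_0\gamma_0)^2g^2\le\mu\Delta\le2c_0\gamma_0g^2 .
\end{equation}
In particular, $B/s_J\ge c_0\gamma_0\kappa2^{-J}/4\ge1$ for large $\kappa$, and
\begin{equation}
\label{eq:Delta}
c\,4^{-J}\kappa\psi\le\Delta\le\frac{4^{-J}\kappa\psi}{96},\qquad\frac{\mu B^2}2\ge\frac{K^2}{2\mu}+\frac\Delta2 .
\end{equation}

\emph{Step 2: the costs.} The profile of the valley is the even function $W$ with $W(0)=0$ and
\[
W'(z)=\min\big\{\ell z,\ \max\{g,\ \ell(4s_J-z)\}\big\},\qquad z\ge0 .
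\]
The derivative $W'$ is $\ell$-Lipschitz, $W(z)=\ell z^2/2$ for $|z|\le2s_J$, and $|W'(z)|\ge g$ for $|z|\ge s_0$. By integration,
\begin{equation}
\label{eq:W}
-\ell s_J^2/2\le W(z)-g|z|\le4\ell s_J^2 .
\end{equation}
Let $\chi_j(z):=\omega(|z|/s_j)-\omega(|z|/s_{j+1})$ for $j<J$, and $\chi_J(z):=\omega(|z|/s_J)$. These functions are nonnegative and sum to $\omega(|z|/s_0)$. Each $\chi_j$ vanishes for $|z|\le s_j$ and is constant for $|z|\ge2s_J$. If $j<J$, it also vanishes for $|z|\ge4s_j$.

Let $\bn(\phi):=(\cos\phi,\sin\phi)$. For vectors $\ba_0,\dots,\ba_J$ in the unit disk, define the ripples
\[
P(x,z):=\gamma\ell\,\Big(1-\omega\Big(\frac{|x|}{2B}\Big)\Big)\sum_{j=0}^Js_j^2\,\chi_j(z)\,\langle\ba_j,\bn(x/s_j)\rangle .
\]
Finally, let $Q(y):=2\mu(|y|-Y)_+^2$. For $|\beta|\le B$ and $|\xi|\le Y$, with $u_\beta$ as in \eqref{eq:u}, set
\begin{equation}
\label{eq:hard}
f_{\beta,\xi,\ba}(x,y):=u_\beta(x)+W(y-\xi)+Q(y)+P(x,y-\xi).
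\end{equation}

\emph{Step 3: smoothness and the PL inequality.} Write $z=y-\xi$. At most three terms of $P$ are nonzero near any point, and $s_j\le B$ for all $j$. For small $\gamma_0$, the properties of $\chi_j$ therefore give
\begin{equation}
\label{eq:P}
\begin{aligned}
&|P|\le\gamma\ell\min\{z^2,s_J^2\}\le W(z)/2,&&|\partial_xP|\le C\gamma\ell s_J,\\
&|\partial_zP|\le C\gamma\ell|z|\,\mathbf 1_{\{|z|\le2s_J\}}\le|W'(z)|/2,\qquad&&\|\nabla^2P\|\le C\gamma\ell\le\ell .
\end{aligned}
\end{equation}
Hence the function $f$ in \eqref{eq:hard} has minimum $0$, attained only at $(\beta,\xi)$. Its gradient is Lipschitz with constant $2\ell+4\mu\le L$.

We claim that, everywhere,
\begin{equation}
\label{eq:key}
(u_\beta'+\partial_xP)^2\ge(u_\beta')^2-(W')^2/8 .
\end{equation}
If $\partial_xP\ne0$, then $|x|\le4B$ and $|z|\ge s_0$, so $|u_\beta'|\le15\mu B$ and $|W'|\ge g$. When $K=0$, we have $(u_\beta')^2\le225d^2\le g^2/8$ for small $\gamma_0$. When $J=0$, \eqref{eq:par} and \eqref{eq:P} give $2|u_\beta'||\partial_xP|\le C\gamma\mu Bg\le g^2/8$ for small $\gamma_0$. This proves \eqref{eq:key}.

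Since $|\xi|\le Y$, the derivatives $W'(z)$ and $Q'(y)$ never have opposite signs. Thus $|\partial_yf|\ge|W'|/2+|Q'|$, and
\[
\|\nabla f\|^2\ge(u_\beta')^2+(Q')^2+(W')^2/8+|W'||Q'| .
\]
We have $f\le u_\beta+Q+2W$, $(u_\beta')^2\ge2\mu u_\beta$, and $(Q')^2\ge2\mu Q$. The PL inequality will therefore follow from
\begin{equation}
\label{eq:plW}
(W')^2/8+|W'||Q'|\ge4\mu W .
\end{equation}
If $|z|\le2s_J$, then $(W')^2/8=\ell W/4\ge4\mu W$. Otherwise, let $q:=(|y|-Y)_+$. Then $|z|\le q+2Y$, and \eqref{eq:W} gives $W\le gq+12\ell s_J^2$. Since $|W'|\ge g$, we have $4\mu gq\le|W'||Q'|$. Also, $48\mu\ell s_J^2=192\cdot4^Jg^2/\kappa\le(W')^2/8$ for large $\kappa$. This proves \eqref{eq:plW}.

\emph{Step 4: a random instance.} Let $\sigma$ be a uniform sign. Set
\[
\tau:=\Big\lceil\frac{6\mu B^2}\psi\Big\rceil,\qquad\beta_t:=\Big(B-\frac{(\tau-t)\psi}{6\mu B}\Big)_+\quad(0\le t\le\tau),
\]
so that $\beta_0=0$ and $\beta_\tau=B$. Let $f_0:=f_{0,0,\mathbf 0}$. For $1\le t\le\tau$, let $f_t:=f_{\sigma\beta_t,\xi,\ba}$, with $\xi,\ba_0,\dots,\ba_J$ drawn independently and afresh in each round. Here $\xi$ is uniform on $[-Y,Y]$, and each $\ba_j$ has density $\varphi^2$, where $\varphi$ is a constant multiple of $(1-\|\cdot\|)_+$. After time $\tau$ the cost is constant.

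By \eqref{eq:W} and \eqref{eq:P}, redrawing $(\xi,\ba)$ changes the cost by at most $2gY+6\ell s_J^2\le\psi/2$. By \eqref{eq:uprop}, updating $\beta_t$ changes it by at most $\psi/2$. Every realization thus satisfies Assumptions~\ref{as:f} and~\ref{as:drift}.

At a query $(x,y)$ made at time $t<\tau$, let $\be_t:=(\sigma\min\{\mu\beta_t,K\}S'(x),\,0)$. Later errors are zero, and Assumption~\ref{as:noise} holds. With $d_t:=(\mu\beta_t-K)_+\le d$, the feedback is
\begin{equation}
\label{eq:feedback}
\bv_t=\big(u_0'(x)-\sigma d_tS'(x)+\partial_xP,\ \ W'(z)+Q'(y)+\partial_zP\big).
\end{equation}
By \eqref{eq:Delta}, the number $T$ of rounds $t<\tau$ with $d_t>0$ satisfies
\begin{equation}
\label{eq:T}
T\le6Bd/\psi=6\Delta/\psi\le4^{-J}\kappa/16 .
\end{equation}

\emph{Step 5: the information in one round.} Fix the query $(x,y)$. If $d_t=0$ or $|x|\ge2B$, then \eqref{eq:feedback} does not depend on $\sigma$. Otherwise, condition on $\xi$, and suppose that $|z|\ge2s_0$. The values $\chi_j(z)$ then sum to one and at most two are nonzero, so we can pick $j$ with $\chi_j(z)\ge1/2$. For this index, $4^{-j}\le16s_0^2/z^2+4^{-J}$.

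Replace $\ba_j$ by $\ba_j+\lambda\,\bn'(x/s_j)$ in \eqref{eq:feedback}. Since $\bn'$ is a unit vector orthogonal to $\bn$, this leaves $\partial_zP$ unchanged and adds $\lambda\gamma\ell s_j\chi_j(z)$ to $\partial_xP$. Changing the sign $\sigma$ thus has the same effect on $\bv_t$ as a translation of $\ba_j$ of length at most $4d/(\gamma\ell s_j)=4c_02^{-j}$. Because $\varphi$ is Lipschitz and compactly supported, a translation by $\bh$ has affinity
\[
\int\varphi(\cdot)\,\varphi(\cdot+\bh)=1-\frac12\int\big(\varphi(\cdot)-\varphi(\cdot+\bh)\big)^2\ge1-C\|\bh\|^2 .
\]
For small $c_0$, Lemma~\ref{lem:lecam}(a) shows that the two conditional laws of $\bv_t$ have affinity at least $1-4^{-j}/12$.

We now average over $\xi$, counting the affinity as zero when $|z|<2s_0$. The density of $z$ is at most $1/(2Y)$. By Lemma~\ref{lem:lecam}(a) again, the two laws of $\bv_t$ have affinity at least
\[
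1-\frac{4s_0}{2Y}-\frac1{12}\Big(\frac1{2Y}\int_{|z|\ge2s_0}\frac{16s_0^2}{z^2}\,dz+4^{-J}\Big)=1-\frac34\,4^{-J}\ge\exp(-2\cdot4^{-J}).
\]

\emph{Step 6: conclusion.} By Lemma~\ref{lem:lecam}(b), the two joint laws of the seed and $\bv_0,\dots,\bv_{\tau-1}$ have affinity at least $\exp(-2T4^{-J})$. Let $x$ be the first coordinate of $\bx_\tau$. Lemma~\ref{lem:lecam}(c) and \eqref{eq:T} give
\[
\bbP[\sigma x\le0]\ge\frac14\exp(-4T4^{-J})\ge\frac14\exp\Big(-\frac\kappa{4\cdot16^J}\Big).
\]
On this event, $r_\tau\ge u_{\sigma B}(x)\ge\mu B^2/2$, and \eqref{eq:Delta} applies. The instance was drawn independently of the seed, so some fixed realization achieves at least this probability. \QEDB

\medskip
\emph{Proof of Theorem~\ref{thm:lower}.} In part 1, the upper bound is \eqref{eq:ogd}. The lower bound is Lemma~\ref{lem:main} with $J=0$, since $\frac14e^{-\kappa/4}>e^{-\kappa}$.

For part 2 we use instances with zero errors, which are admissible for every $K$. Let $J\ge0$ be the least integer with $16^{-J}\kappa\le\Lambda$. Since $1\le\Lambda\le\kappa$, we have $4^J\le4\sqrt{\kappa/\Lambda}\le4\sqrt\kappa$. Lemma~\ref{lem:main} gives regret at least $c\psi\sqrt{\kappa\Lambda}$ with probability at least $\delta^{1/4}/4$, which exceeds $\delta$ for $\delta\le1/8$. The case $\delta=1/8$ gives the bound in expectation. \QEDB

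\medskip
\emph{Proof of Corollary~\ref{cor:asymp}.} The proof of Lemma~\ref{lem:main} is unchanged if the random instance is preceded by a fixed finite sequence of costs and error maps ending at $f_0$, since those rounds do not depend on $\sigma$. Given such a prefix, append the block provided by the lemma with $J=0$. Then append the same costs in reverse order, with zero errors, to return to $f_0$, and repeat. On the resulting instance, $r_t\ge K^2/(2\mu)+c\kappa\psi$ has probability at least $\frac14e^{-\kappa/4}$ for infinitely many $t$. By the reverse Fatou lemma, it occurs infinitely often with at least this probability. For a deterministic algorithm, all these probabilities are $0$ or $1$. \QEDB

\medskip
\emph{Proof of Theorem~\ref{thm:upper}.} The algorithm walks around a small square, estimates the cost along its boundary by a randomized line integral, and recenters the square at the best point found. Such line integrals are used for static problems in~\cite{ou}. Here the square must be small enough for every query to have low regret, and each lap must be short enough to outpace the drift.

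With $C_1$ a large absolute constant, set
\[
\Lambda_1:=\Lambda+\sqrt\kappa,\quad R:=C_1\Big(\frac{K^2}\mu+\kappa^{2/3}\Lambda_1^{1/3}\psi\Big),\quad\rho:=\frac12\sqrt{\frac RL},\quad\Gamma:=\rho\sqrt{\mu R}=\frac R{2\sqrt\kappa}.
\]
Then $\Gamma\ge80\psi$. Let $M:=4\lfloor\Gamma/(80\psi)\rfloor$ and $s:=8\rho/M\le320\psi/\sqrt{\mu R}$. Define $\nu^2:=ML^2s^4$ and $\alpha:=64\Lambda_1/R$. Note that
\[
\frac{\nu^2}\Gamma=\frac{8L^2s^3}{\sqrt{\mu R}}\le\frac{C\kappa^2\psi^3}{R^2}\le\frac{CR}{C_1^3\Lambda_1}.
\]
For large $C_1$, it follows that
\begin{equation}
\label{eq:budget}
5M\psi\le\frac\Gamma4,\qquad16\rho K\le\frac\Gamma4,\qquad\alpha\nu^2\le\frac\Gamma4,\qquad\alpha\Gamma\ge32,\qquad Ls^2\le\nu\le\Gamma .
\end{equation}

\emph{The algorithm.} Let $\bc_0=\mathbf 0$. Lap $k\ge0$ occupies the rounds $kM+1,\dots,kM+M$. Divide the boundary of the square with center $\bc_k$ and side $2\rho$ into $M$ segments of length $s$. Their consecutive endpoints $\bz_0,\dots,\bz_M=\bz_0$ include the corners. In round $kM+i$, play an independent uniform point of $[\bz_{i-1},\bz_i]$. At the end of the lap, let $\bc_{k+1}$ be a node $\bz_i$ that minimizes
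\[
I_i:=\sum_{j=1}^i\langle\bv_{kM+j},\bz_j-\bz_{j-1}\rangle,\qquad0\le i\le M .
\]

\emph{Some node is good.} Write $G:=G_{kM}$, $y_k:=G(\bc_k)$, and $\bar y:=\max\{y_k,R\}$. If the gradient flow of $G$ from $\bc_k$ reaches the boundary, Lemma~\ref{lem:pl}(b) gives a boundary point with
\[
G\le\big(\sqrt{\bar y}-\rho\sqrt{\mu/2}\big)^2\le\bar y-\sqrt2\,\Gamma+\mu\rho^2/2\le\bar y-\Gamma .
\]
Otherwise the square contains a minimizer, and the boundary point nearest to it has $G\le L\rho^2/2=R/8\le\bar y-\Gamma$. A point that minimizes $G$ over the boundary is either a corner or has zero tangential derivative. Hence
\begin{equation}
\label{eq:node}
\min_iG(\bz_i)\le\bar y-\Gamma+Ls^2/8 .
\end{equation}

\emph{The estimates are accurate.} For $t=kM+j$, let
\[
X_j:=\langle\nabla G_t(\bx_t),\bz_j-\bz_{j-1}\rangle-\big(G_t(\bz_j)-G_t(\bz_{j-1})\big).
\]
Given the history before the lap, the $X_j$ are independent and centered, and each lies in an interval of length $Ls^2$. Let $Z:=\max_i|X_1+\dots+X_i|$. The increments of the cost satisfy
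\[
\sum_{j=1}^i\big(G_{kM+j}(\bz_j)-G_{kM+j}(\bz_{j-1})\big)=G_{kM+i}(\bz_i)-G(\bz_0)-\sum_{j=1}^i(G_{kM+j}-G_{kM+j-1})(\bz_{j-1}).
\]
Therefore $|I_i-G(\bz_i)+G(\bz_0)|\le2M\psi+8\rho K+Z$ for all $i$. With \eqref{eq:budget} and \eqref{eq:node}, this gives
\begin{equation}
\label{eq:rec}
y_{k+1}\le\min_iG(\bz_i)+5M\psi+16\rho K+2Z\le\max\{y_k,R\}-\frac\Gamma4+2Z .
\end{equation}

\emph{The regret.} Apply Doob's $L^2$ inequality to the two submartingales $\exp(\pm\alpha(X_1+\dots+X_i))$, and then Hoeffding's lemma. Conditionally on the history, $\bbE[e^{2\alpha Z}]\le8e^{\alpha^2\nu^2/2}$. By \eqref{eq:budget},
\[
\bbE\big[e^{\alpha(2Z-\Gamma/4)}\big]\le8e^{-\alpha\Gamma/8}\le8e^{-4}\le1/2 .
\]
Let $U_k:=\bbE[e^{\alpha(y_k-R)}]$. Then $U_0\le1$, and \eqref{eq:rec} gives $U_{k+1}\le(U_k+1)/2$. Thus $U_k\le1$ for all $k$. It follows that $\bbE[y_k]\le R$ and $\bbP[y_k>2R]\le e^{-\alpha R}\le\delta$. During lap $k$, Lemma~\ref{lem:pl}(a) gives $r_t\le2y_k+2L\rho^2+M\psi\le2y_k+R$. Hence $\bbP[r_t>5R]\le\delta$ and $\bbE[r_t]\le3R$. Taking $\delta=1/8$ gives the bound on $\bar\cR_2$. \QEDB

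\section{Online Gradient Feedback on the Line}
\label{sec:line}

When $n=1$, the sign of the derivative points toward the minimizers, and the construction above is unavailable. The remaining difficulty is that a query beyond the minimizer may land on a steep wall. Define
\[
\Phi(\kappa,\delta):=\min\Big\{\sqrt\kappa,\ \frac{\log\kappa}{\delta\log(1/\delta)}\Big\},\qquad\Phi(\kappa,0):=\sqrt\kappa .
\]

\begin{theorem}[Minimax regret for $n=1$]
\label{thm:line}
Let Assumptions~\ref{as:f}--\ref{as:noise} hold, with $\kappa\ge\kappa_0$. Then:
\begin{enumerate}
\item $\bar\cR_1\asymp K^2/\mu+\kappa^{1/3}\psi$.
\item $\cR_1(\delta)\asymp K^2/\mu+\Phi(\kappa,\delta)\,\psi$, uniformly over $\delta\in[0,1/8]$.
\end{enumerate}
For $\delta=0$, the optimal order is attained by a deterministic algorithm.
\end{theorem}

Part 2 shows that the optimal regret grows almost linearly in $1/\delta$ for $\kappa^{-1/2}\le\delta\le1/8$, even with exact gradients. Its proof relates tracking to the classical egg-dropping problem~\cite{boardman}, in which a threshold must be found while overshooting it only a few times. The search by successively finer sweeps and the binomial count below come from that problem.

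\medskip
\emph{Proof of the upper bounds.} Fix integers $N\ge2$ and $k\ge1$ with $N^k\ge2\sqrt\kappa$. Set
\[
\Pi:=2kN+1,\qquad R:=\frac{4K^2}\mu+8\Pi\psi,\qquad s_i:=N^{-i}\sqrt{2R/\mu}\quad(0\le i\le k).
\]
Call the answer at time $t$ \emph{right} if $v_t<-K$, \emph{left} if $v_t>K$, and \emph{stop} otherwise. By Lemma~\ref{lem:pl}(c), the first two answers correctly give the side of $x_t$ on which $\cX_t^*$ lies. The answer \emph{stop} implies $G_t(x_t)\le2K^2/\mu$ by the PL inequality.

\emph{The algorithm.} Time is divided into periods of $\Pi$ rounds. Each period has an anchor $z$, and the first anchor is $0$. The anchor is played in the first round of the period and in every round not used by a sweep. If the first round or a sweep produces the answer \emph{stop}, that point becomes the next anchor and no more sweeps are made in the period. We describe the case in which the first answer is \emph{right}; the other case is symmetric.

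Set $a_0:=z$. The remaining rounds form $k$ stages of $2N$ rounds each. In stage $i$, wait for $U_i$ rounds, where $U_i$ is drawn afresh and uniformly from $\{0,\dots,N-1\}$. Then sweep through $a_{i-1}+js_i$, $j=1,\dots,N-1$, ending the sweep at the first answer \emph{left}. Let $a_i$ be the last point of this sweep with the answer \emph{right}, or $a_{i-1}$ if there is none. The next anchor is $a_k$.

\emph{The anchors are good.} We show by induction that $G_t(z)\le R$ throughout the period of $z$. This holds in the first period because $G_0(0)=0$. Suppose it holds in the current period, and that the search is not stopped. We claim that, for each $i$, there are two times in the period such that $\cX_t^*$ lies to the right of $a_i$ at one of them and meets $(-\infty,a_i+s_i]$ at the other.

The first property holds because $a_i$ received the answer \emph{right}. For $i=0$, the second follows from Lemma~\ref{lem:pl}(b). For $i\ge1$, either $a_i+s_i$ received the answer \emph{left}, or $a_i+s_i=a_{i-1}+s_{i-1}$. This proves the claim.

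If $\cX_t^*$ meets $[a_k,a_k+s_k]$ at some time of the period, then $G_t(a_k)\le Ls_k^2/2\le R/4$. Otherwise there are consecutive times $t,t'$ whose intervals of minimizers lie on opposite sides of $a_k$. For $x'\in\cX_{t'}^*$, monotonicity then gives $G_t(a_k)\le G_t(x')\le\psi$. In all cases, including a stopped search, the next anchor has gap at most $R/2$ at some time of the current period. Its gap during the next period is at most $R/2+2\Pi\psi\le R$.

\emph{The sweeps are rarely bad.} A point $x\ge z$ with the answer \emph{right} at time $t$ has $G_t(x)\le G_t(z)\le R$. Its gap is therefore at most $2R$ during the entire period. Each point of a sweep lies at distance $s_i\le s_1$ from such a point. By Lemma~\ref{lem:pl}(a),
\begin{equation}
\label{eq:sure}
r_t\le4R+2\kappa R/N^2\qquad\text{for all }t .
\end{equation}
Now fix a time $t$ in stage $i$, and condition on the history before that stage. The set $\{G_t\le2R\}$ is a deterministic interval. If $r_t>2R$, then $x_t=a_{i-1}+js_i$ lies outside this interval while $a_{i-1}+(j-1)s_i$ lies inside it. This determines $j$, and hence $U_i$. Thus
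\begin{equation}
\label{eq:rare}
\bbP[r_t>2R]\le1/N,\qquad\bbE[r_t]\le4R+2\kappa R/N^3 .
\end{equation}

\emph{Choice of parameters.} Taking $N=\lceil\kappa^{1/3}\rceil$ and $k=2$ in \eqref{eq:rare} gives the upper bound in part 1. Taking $N=\lceil2\sqrt\kappa\rceil$ and $k=1$ in \eqref{eq:sure} gives $r_t\le C(K^2/\mu+\sqrt\kappa\psi)$ surely. This bound holds for any values of the delays, so they can be set to zero. For $\delta\le\kappa^{-1/2}$ we have $\Phi=\sqrt\kappa$, and nothing more is needed. For $\delta>\kappa^{-1/2}$, take $N=\lceil1/\delta\rceil$ and $k=\lceil\log(2\sqrt\kappa)/\Lambda\rceil$ in \eqref{eq:rare}. Then $\Pi\le C\log\kappa/(\delta\Lambda)$, which completes the upper bound in part 2. \QEDB

\medskip
\emph{Proof of the lower bounds.} By Lemma~\ref{lem:floor}, it suffices to obtain the terms in $\psi$ with exact gradients. Given an integer $T\ge1$, set $T':=3T+1$ and
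\[
H:=T\psi,\qquad b:=\sqrt{H/(4\mu)},\qquad g:=4\mu b=H/b,\qquad w:=C_2b/\sqrt\kappa,
\]
where $C_2$ is a large absolute constant. For large $\kappa$ we have $w\le b$. Let $h$ be the Huber function with $h(0)=0$ and $h'(x)=\max\{-1,\min\{1,x/w\}\}$, and let $q(x)$ be the distance from $x$ to $[0,b]$. For a hidden location $p\in[b/2,b]$ and $0\le t\le3T$, define
\begin{equation}
\label{eq:hard1}
f_t(x):=g\,h(x-m_t)+\mu q(x)^2+\psi\min\{t,T\}\,\omega\Big(\frac{x-p}w\Big)+\psi(t-2T)_+\,\omega\Big(\frac{p-x}w\Big),
\end{equation}
where $\bar m_t:=(t-T)_+b/T$ and $m_t:=\min\{p,\bar m_t\}$. The cost is constant afterwards. In words, a wall rises just beyond $p$, the minimizer $m_t$ then travels from $0$ to $p$, and a second wall finally rises just before $p$.

\emph{Admissibility.} All four terms are nonnegative, vanish at $m_t$, and are nondecreasing as $x$ moves away from $m_t$. Consecutive costs differ by at most $\psi$. The derivative is Lipschitz with constant $g/w+2\mu+CH/w^2\le L/2$ for large $C_2$ and $\kappa$. If $|x-m_t|\le w$, both walls vanish. The other two terms are then quadratic with curvature at least $\mu$, or zero, so the PL inequality holds. If $|x-m_t|>w$, at most one wall is nonzero, and
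\[
(f_t')^2\ge(g+2\mu q)^2\ge2\mu\big(g(b+q)+\mu q^2+H\big)\ge2\mu f_t .
\]

\emph{Feedback.} Call a query $x$ \emph{low} if $x<p-2w$, \emph{high} if $x>p+2w$, and \emph{near} otherwise. The feedback is $g\,h'(x-\bar m_t)+\mu(q^2)'(x)$ at a low query, and $g+\mu(q^2)'(x)$ at a high query. Neither expression involves $p$. A high query has regret at least $H/2$: this follows from the Huber term when $t\le T$, and from the first wall afterwards. A low query at time $3T$ has regret at least $H$.

\emph{Part 2.} Let $p$ be uniform on a grid in $[b/2,b]$ with spacing $5w$ and $M\ge c\sqrt\kappa$ points. Suppose that $\bbP[r_t\ge H/2]\le\delta$ for all these instances and all $t\le3T$. Let $j:=\max\{1,\lceil4\delta T'\rceil\}\le T'$. By Markov's inequality, there are $j$ or more high queries with probability at most $1/4$. The last query fails to be near with probability at most $\delta$. Hence, for some seed, at least $M/2$ locations lead to a near query that is preceded by fewer than $j$ high queries.

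With this seed fixed, the first near query is determined by the preceding word in the letters \emph{low} and \emph{high}. Each query is near at most one grid point. Counting the words of length less than $T'$ with fewer than $j$ letters \emph{high} gives
\[
\frac M2\le\sum_{t=0}^{T'-1}\sum_{i=0}^{j-1}\binom ti=\sum_{i=1}^j\binom{T'}i\le\Big(\frac{eT'}j\Big)^j .
\]
If $4\delta T'\le1$, then $j=1$ and $T'\ge M/(2e)$. Otherwise $j\le8\delta T'$ and $eT'/j\le1/\delta$, so $\log(M/2)\le8\delta T'\Lambda$. In both cases $T'\ge c_1\Phi(\kappa,\delta)$ for an absolute constant $c_1>0$.

Now take $T:=\lfloor c_1\Phi/5\rfloor$, which is at least $1$ for large $\kappa$ because $\Phi\ge\log\kappa$. Then $T'\le4T<c_1\Phi$, so the supposition fails. Therefore $\cR_1(\delta)\ge H/2\ge c\,\Phi\psi$.

\emph{Part 1.} Add $\frac L4(x-p)_+^2$ to every cost in \eqref{eq:hard1}. This term is $L/2$-smooth, satisfies the PL inequality, and has a derivative whose sign never opposes that of $f_t'$. The instance remains admissible, and the feedback at low queries is unchanged.

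Take $T:=\lceil\kappa^{1/3}\rceil$ and $s:=b/(8T')$, so that $s\ge2w$ for large $\kappa$. Let $p$ be uniform on $[b/2,b]$. Let $\bar x_0,\dots,\bar x_{3T}$ be the points played when every answer is given by the formula for low queries. These points are independent of $p$. With probability at least $1-4sT'/b=1/2$, none lies within distance $s$ of $p$.

On that event, the actual trajectory agrees with $\bar x_t$ up to and including the first time at which $\bar x_t>p+s$. If there is such a time, the regret then is at least $Ls^2/4=\kappa H/(1024\,T'^2)$. If there is none, $r_{3T}\ge H$. One of these two outcomes has probability at least $1/4$, and therefore
\[
\max_{t\le3T}\bbE[r_t]\ge\frac14\min\Big\{\frac{\kappa H}{1024\,T'^3},\,H\Big\}\ge c\,\kappa^{1/3}\psi .
\]
The same inequality then holds for some fixed $p$. \QEDB

\section{Illustrative Comparison}
\label{sec:compare}

The table lists the order of the minimax regret divided by $\psi$, for exact gradients and large $\kappa$. The bound \eqref{eq:ogd} corresponds to the value $\kappa$ in every entry.

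\begin{center}
\begin{tabular}{lcc}
\toprule
Guarantee at each round & $n=1$ & $n=2$\\
\midrule
Failure probability $1/8$ & $\log\kappa$ & between $\kappa^{1/2}$ and $\kappa^{5/6}$\\
In expectation & $\kappa^{1/3}$ & between $\kappa^{1/2}$ and $\kappa^{5/6}$\\
Failure probability $e^{-\sqrt\kappa}$ & $\kappa^{1/2}$ & between $\kappa^{3/4}$ and $\kappa^{5/6}$\\
Failure probability $e^{-\kappa}$, or almost sure & $\kappa^{1/2}$ & $\kappa$\\
\bottomrule
\end{tabular}
\end{center}

The two columns have different causes. On the line, the choice $N=2$, $k=\lceil\log_2(2\sqrt\kappa)\rceil$ gives anchors with gap $\mathcal O(\psi\log\kappa)$ at all times. The polynomial rates are thus the price of incurring regret at every query. In the plane, Lemma~\ref{lem:main} evaluates the regret only at the last round, so its lower bound persists even when exploration is free.

\section{Conclusions}
\label{sec:concl}

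For gradient-only feedback, bounded errors, and large $\kappa$, the bound \eqref{eq:ogd} is optimal as an almost sure guarantee as soon as there are two decision variables, up to a constant factor on $\kappa\psi$. In the plane with exact gradients, randomization improves its order exactly when $\log(1/\delta)=o(\kappa)$. On the line, we determined the optimal order in expectation and for all failure probabilities up to $1/8$.

Three questions remain open here. The first is the exact rate for fixed $n\ge2$, in expectation and when $\log(1/\delta)=o(\kappa)$. The second is whether the rate $\kappa^{1/3}$ also governs $\limsup_t\bbE[r_t]$ on the line, since our lower bound uses a wall that is present from the start. The third is the extension of the new upper bounds to unbounded sub-Weibull errors.

\end{document}
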